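# Scheduling to Minimize Age of Information with Multiple Sources: Competitive Ratios Independent of the Arrival Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several sources send updates to a monitor over one channel, and a scheduler minimizes the weighted age of information (AoI) plus the transmission cost. Saurav and Vaze asked whether a causal policy can have a competitive ratio that does not depend on the inter-generation time distributions. We show that it can. We allow any arrival process that is independent of the transmission times and of the scheduler's random choices. We assume that transmission times have finite second moments, and that each source has a positive mean transmission time or a positive cost.

An explicit non-preemptive policy, whose timetable ignores the arrivals, is 11/4-competitive against the optimal non-preemptive offline policy. It is 2-competitive when the sources share a transmission time distribution whose variance is at most its squared mean. In general, an arrival-oblivious 2-competitive policy exists, although we do not compute it efficiently. The constant 2 is optimal among arrival-oblivious policies, and no causal policy can guarantee a ratio below 5/3, even for independent renewal arrivals. For preemptive policies, renewal arrivals and general transmission times, a ratio of $2+\epsilon$ is attainable, again by an existence argument.

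## I. Introduction

A monitor that tracks remote sources needs recent information about each of them. The age of information [3] measures this by the time since the newest received update was generated. When the sources share a channel and generate updates at times that the scheduler does not control, it is natural to ask how much is lost by not knowing those times in advance. This paper bounds that loss by small constants.

### A. Prior Work

In slotted systems where a fresh update is always available, a randomized policy is within a factor 2 of optimal [4]. With Bernoulli arrivals the guarantee is 4 [5]. Zhao and Kadota [6] treat renewal arrivals in the slotted model. Their ratio is 3 plus a weighted average of $\sigma_\ell^2/\mu_\ell^2$, where $\mu_\ell$ and $\sigma_\ell^2$ are the mean and variance of the inter-generation time of source $\ell$.

In continuous time, Saurav and Vaze [1] consider multiple sources with renewal arrivals, general transmission times and transmission costs, following their single-source study [7]. Their main theorem states that a non-preemptive randomized policy has competitive ratio at most

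$$\max\{4,\ 3+\max_\ell \sigma_\ell^2/\mu_\ell^2\}. \tag{1}$$

Against preemptive policies, they state the bound $\max\{6,\,5+\max_\ell\sigma_\ell^2/\mu_\ell^2\}$ for exponential transmission times. They leave open whether any policy has a ratio independent of the inter-generation time distributions. For Poisson arrivals and zero costs, Saurav [2] states a ratio of 3 against causal policies.

The generate-at-will model, in which updates are produced on demand, is studied in [8] for one source. Cyclic schedules for many sources with different transmission time distributions are designed in [9].

### B. Considered Problem

We use the cost and the benchmark of [1]. The benchmark knows all generation times, but learns transmission times only as they occur. We drop the renewal assumption, so arrivals may be non-stationary, correlated across sources, or fixed in advance by an adversary.

### C. Comparison with Other Scheduling Problems

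With deterministic transmission times, the generate-at-will problem is the data broadcast problem. That problem has a 3-approximation for non-uniform lengths [10], and an approximation scheme for unit lengths and bounded costs [11]. Here the lengths are random, and the benchmark can time its transmissions to the arrivals. To handle the random lengths, we adapt an inequality of Möhring, Schulz and Uetz [12] from stochastic completion time scheduling.

### D. Our Contributions

*1) Policy.* Each source is served periodically, with a random phase, on a virtual clock that stops during transmissions. The rates solve a convex program that involves only the weights, the costs and two moments of the transmission times. Virtual clocks are a standard device [13], and a similar counter rule and convex program appear in [9]. Our contribution is the competitive analysis.

*2) Guarantee.* The following results concern non-preemptive policies under Assumptions 1 and 2 below.

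- The policy is 11/4-competitive. It is 2-competitive under a moment condition that holds, for example, for a common exponential, uniform, Rayleigh or deterministic transmission time (Theorem 1).
- A 2-competitive policy that ignores the arrivals always exists (Theorem 2). We give no efficient algorithm for finding it in general.
- Policies that ignore the arrivals cannot guarantee less than 2, and causal policies cannot guarantee less than 5/3 (Theorem 3).

The upper bounds answer the question of [1], and lie below the smallest values of the bounds in [1], [2].

*3) Remarks on the Policy and the Guarantee.* Under a stationary timetable that ignores the arrivals, the AoI splits into an arrival term and a scheduling term. A special case, for slotted randomized policies, is [6, Proposition 3]. We show that the offline optimum pays each term separately, which removes the variance from the ratio.

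The second moments of the transmission times must also be accounted for. Example 1 shows that the policies of [1] and [2], which do not use them, have unbounded ratio when transmission times differ widely. Thus (1) does not hold as stated, and we use no result of those papers.

*4) Preemptive policies.* For renewal arrivals and arbitrary transmission time distributions, there exists a preemptive policy that is $(2+\epsilon)$-competitive against the preemptive offline optimum (Theorem 4).

## II. System Model

There are $N$ sources. Source $\ell$ generates packets at a locally finite set of times in $(0,\infty)$, and these $N$ sets form the *arrival process*. The channel carries one transmission at a time. A transmission of source $\ell$ costs $c_\ell\ge0$ and lasts for an independent time with distribution $\mathcal D_\ell$, mean $\gamma_\ell$ and second moment $m_\ell$. The scheduler knows the $\mathcal D_\ell$'s. Until Section V, transmissions cannot be interrupted.

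**Assumption 1.** The arrival process is deterministic or random, with any joint law. It is independent of the transmission times and of the policy's random choices.

**Assumption 2.** For every $\ell$, $m_\ell<\infty$ and $\gamma_\ell+c_\ell>0$.

Let $\Delta_\ell(t)$ be the age at time $t$ of the newest packet of source $\ell$ received by the monitor. Let $A_\ell(t)$ be the age of the newest packet generated at the source. Both start from $0$ at time $0$, and $\Delta_\ell(t)\ge A_\ell(t)$.

Given weights $\rho_\ell>0$, the cost of a policy $\pi$ up to time $H$ is

$$\Gamma_H(\pi)=\mathbb E\sum_{\ell=1}^N\Big(\rho_\ell\int_0^H\Delta_\ell(t)\,dt+c_\ell R_\ell(H)\Big),$$

where $R_\ell(H)$ counts the transmissions of source $\ell$ started by time $H$. We write

$$\rho=\sum_\ell\rho_\ell,\qquad \bar\gamma=\frac1\rho\sum_\ell\rho_\ell\gamma_\ell,\qquad \mathcal A_H=\mathbb E\sum_\ell\rho_\ell\int_0^HA_\ell(t)\,dt .$$

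**Definition 1.** A *causal* policy uses only the past and private randomness. An *offline* policy also knows all generation times. Let $\mathrm{OPT}_H$ be the infimum of $\Gamma_H$ over offline policies. The *competitive ratio* of $\pi$ is

$$\mathrm{CR}_\pi=\limsup_{H\to\infty}\ \Gamma_H(\pi)/\mathrm{OPT}_H .$$

**Remark 1.** We take expectations before limits, so no time average has to be assumed to converge. A bound on $\mathrm{CR}_\pi$ gives the same factor for the long-run cost $\limsup_H\Gamma_H/(NH)$ against every offline policy.

**Definition 2.** A *schedule* issues non-overlapping *grants* to the sources, using only the earlier grant durations and private randomness. A grant to source $\ell$ lasts for a time drawn from $\mathcal D_\ell$ independently of the past.

A schedule $S$ defines an *arrival-oblivious* policy $\pi_S$. At the start of a grant, the source transmits its newest packet. If it has nothing newer than what the monitor holds, the channel instead idles for a time sampled from $\mathcal D_\ell$.

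The idling rule is taken from [1]. It makes the grants independent of the arrival process. Let $C_\ell(x)$ be the earliest end time among the grants to $\ell$ that start at or after $x$.

**Definition 3.** A schedule $S$ on the whole time axis is *stationary* if the law of its grants is invariant under time shifts, and the grant rates $r_\ell$ and the quantities $\alpha_\ell=\mathbb E[C_\ell(x)-x]$ are finite. We put

$$G(S)=\sum_\ell(\rho_\ell\alpha_\ell+c_\ell r_\ell),\qquad G^\star=\inf_{S\text{ stationary}}G(S).$$

To run a stationary schedule from time $0$, the scheduler samples its past and idles through the grant in progress, if there is one. Note that $G^\star$ does not depend on the arrival process.

## III. Virtual Clock Transmission Policy

The policy $\pi_{vc}$ (Algorithm 1) uses the rates $r_\ell>0$ that solve

$$\min_r\ \Psi(r)=\sum_{\ell}\Big(\frac{\rho_\ell}{2r_\ell}+c_\ell r_\ell+\frac{\rho\, m_\ell r_\ell}{2}\Big)\qquad\text{s.t.}\quad\sum_\ell\gamma_\ell r_\ell\le1. \tag{2}$$

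Let $\Psi^\star>0$ be the optimal value. By the KKT conditions,

$$r_\ell=\sqrt{\frac{\rho_\ell}{2c_\ell+\rho m_\ell+\theta\gamma_\ell}},$$

where $\theta\ge0$ is the smallest value for which the constraint holds. Put $u_\ell=r_\ell\gamma_\ell$ and $u_0=1-\sum_{\ell=1}^N u_\ell$.

**Algorithm 1** (virtual clock policy $\pi_{vc}$).

1. Draw independent counters $y_\ell$, uniform on $(0,1/r_\ell)$.
2. Draw $I\in\{0,\dots,N\}$ with $\mathbb P(I=j)=u_j$. If $I\ge1$, set $y_I=1/r_I$ and wait for a time with density $\mathbb P(d>x)/\gamma_I$, where $d\sim\mathcal D_I$.
3. Repeat:
   - Let $j$ be the source with the smallest counter, and let $v=y_j$.
   - Idle for time $u_0v$, and subtract $v$ from every counter.
   - Set $y_j=1/r_j$, issue a grant to $j$, and wait until it ends.

**Remark 2.** The last term of $\Psi$ charges each transmission for the delay that it imposes on all sources. Step 2 stands for a grant already in progress, and starts the schedule in steady state.

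The first main result is the following.

**Theorem 1.** *Under Assumptions 1 and 2, $\mathrm{CR}_{\pi_{vc}}\le 11/4$. If, in addition,*

$$m_\ell\le2\gamma_\ell\bar\gamma\quad\text{for all }\ell, \tag{3}$$

*then $\mathrm{CR}_{\pi_{vc}}\le2$.*

When all sources have the same transmission time distribution, (3) says that its variance is at most its squared mean.

The proof has four steps. First, we bound the offline optimum from below in two ways.

**Lemma 1.** *For every $H$, $\mathrm{OPT}_H\ge\mathcal A_H$. Along any sequence $H\to\infty$ on which $\mathrm{OPT}_H=O(H)$,*

$$\mathrm{OPT}_H\ge\mathcal A_H+H\rho\bar\gamma-o(H), \tag{4}$$

$$\mathrm{OPT}_H\ge HG^\star-o(H). \tag{5}$$

Next, we bound the cost of any stationary schedule, and then evaluate Algorithm 1.

**Lemma 2.** *For every stationary schedule $S$ and every $H$, $\ \Gamma_H(\pi_S)\le\mathcal A_H+HG(S)$.*

**Lemma 3.** *For any $r$ feasible in (2), Algorithm 1 runs a stationary schedule $S$ with $G(S)\le\rho\bar\gamma+\Psi(r)$.*

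The last step compares the convex program with all stationary schedules, including those that adapt to past transmission times.

**Lemma 4.** *$\Psi^\star\le\frac74G^\star$. Under (3), $\Psi^\star\le G^\star$.*

*Proof of Theorem 1.* We show that for $\kappa\ge1$ and any stationary schedule $S$,

$$G(S)\le\rho\bar\gamma+\kappa G^\star\quad\Longrightarrow\quad\mathrm{CR}_{\pi_S}\le1+\kappa. \tag{6}$$

For horizons with $\mathrm{OPT}_H\ge HG(S)$, Lemma 2 gives $\Gamma_H(\pi_S)\le2\,\mathrm{OPT}_H$. On the remaining horizons $\mathrm{OPT}_H=O(H)$, so Lemmas 1 and 2 give

$$\Gamma_H(\pi_S)\le(\mathcal A_H+H\rho\bar\gamma)+\kappa HG^\star\le(1+\kappa)\mathrm{OPT}_H+o(H).$$

Lemma 4 implies $G^\star>0$, so by (5) the error term is $o(\mathrm{OPT}_H)$. This proves (6). By Lemmas 3 and 4, $\pi_{vc}$ satisfies the hypothesis of (6) with $\kappa=7/4$, and with $\kappa=1$ under (3). ∎

Condition (3) can be dropped if the schedule need not be explicit.

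**Theorem 2.** *Under Assumption 2, there exists an arrival-oblivious policy, depending only on the $\rho_\ell$, $c_\ell$ and $\mathcal D_\ell$, whose competitive ratio is at most 2 for every arrival process satisfying Assumption 1.*

*Proof.* If $\bar\gamma>0$, choose a stationary $S$ with $G(S)\le G^\star+\rho\bar\gamma$ and apply (6) with $\kappa=1$. If $\bar\gamma=0$, all transmission times are zero, so (3) holds and Theorem 1 applies. ∎

The next example shows what happens when second moments are ignored.

**Example 1.** Take two Poisson sources with zero costs and deterministic transmission times. For $L\ge2$, let

$$(\rho_1,\gamma_1,\mu_1)=(1,1,4),\qquad(\rho_2,\gamma_2,\mu_2)=(L^{-2},L,4L).$$

The policy of [1] marks every packet here. It issues grants back to back, choosing the two sources with probabilities in the ratio $L:1$. The weighted-sum policy of [2] does the same. Half of the time is therefore spent in grants to source 2, and during each of them the age of source 1 averages at least $L/2$. The long-run cost per unit time is at least $L/4$.

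Now run Algorithm 1 with $r=(1/2,L^{-2})$. A Poisson source has $\mathbb EA_\ell(t)\le\mu_\ell$, so Lemmas 2 and 3 bound the cost per unit time by

$$\Big(4+1+1+\tfrac34\Big)+L^{-2}\Big(4L+L+\tfrac{L^2}2+\tfrac34\Big)<10.$$

The earlier policies thus have ratio at least $L/40$, whereas the stated bounds are 4 and 3. The proof in [1] bounds a packet's mean wait by the mean time between grants. However, the interval between grants that contains a generation time is length-biased.

Lemmas 1–4 are proved in Appendices B–E.

## IV. Lower Bounds on the Competitive Ratio

**Theorem 3.** *For every $\delta>0$ there are systems satisfying Assumptions 1 and 2, with independent renewal sources, bounded inter-generation times and deterministic transmission times, such that:*

*(a) in the first system, which has unit transmission times, every arrival-oblivious policy has competitive ratio at least $2-\delta$;*

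*(b) in the second system, every causal policy has competitive ratio at least $5/3-\delta$.*

*Both bounds hold for randomized non-preemptive policies that know all the distributions.*

*Proof.* See Appendix F. ∎

In the first system, arrivals are nearly periodic, and an arrival-oblivious policy cannot follow their phases. This system satisfies (3). Hence Theorem 2 and the second part of Theorem 1 are both optimal among arrival-oblivious policies.

In the second system, one source has occasional long gaps between arrivals, on many scales. The offline policy places the long transmissions of the other sources inside those gaps. The gap distribution is chosen so that a causal policy gains almost nothing by timing these transmissions.

## V. Preemptive Setting

We now allow a transmission to be suspended, resumed later at no cost, or abandoned. As in [1], every transmission from the start costs $c_\ell$ and draws a new transmission time. Several suspended transmissions may coexist, including ones that carry the same packet. Policies must have $\mathbb ER_\ell(H)<\infty$.

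Grants may be suspended, resumed and abandoned in the same way, and $C_\ell(x)$ refers to completed grants. Let $\widetilde{\mathrm{OPT}}_H$ be the preemptive offline optimum.

**Theorem 4.** *Let the $\mathcal D_\ell$ be arbitrary distributions on $[0,\infty)$, and let $\epsilon>0$. There exists an arrival-oblivious preemptive policy $\pi$ such that, for every arrival process satisfying Assumption 1,*

$$\Gamma_H(\pi)\le2\,\widetilde{\mathrm{OPT}}_H+\epsilon H\quad\text{for all large }H.$$

*Consequently, for renewal arrivals with known means $\mu_\ell\in(0,\infty)$, there exists a causal preemptive policy with competitive ratio at most $2+\epsilon$.*

*Proof.* See Appendix G. ∎

Unlike the policy proposed in [1] for exponential transmission times, this policy may itself preempt, and it is not explicit.

## VI. Conclusions

Under Assumptions 1 and 2, the best worst-case competitive ratio of causal non-preemptive policies lies in $[5/3,2]$. For arrival-oblivious policies it is exactly 2. A virtual clock with rates from one convex program achieves 11/4 in general, and 2 under (3); we do not claim that 11/4 is tight for it. We have not determined the exact value for causal policies, or given an efficient construction of a 2-competitive policy when (3) fails.

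## Appendix A: General Expression for the AoI

Write $a\wedge b=\min\{a,b\}$. Let $g_\ell(s)$ be the first generation time of source $\ell$ strictly after $s$. Let $F_\ell(s)$ be the first time at which the monitor receives a packet of $\ell$ generated strictly after $s$. Either may be infinite.

The age $\Delta_\ell(t)$ is the measure of $\{s\in[0,t]:F_\ell(s)>t\}$. Likewise, $A_\ell(t)$ is the measure of $\{s\in[0,t]:g_\ell(s)>t\}$. By Fubini's theorem,

$$\int_0^H\Delta_\ell\,dt=\int_0^H(F_\ell(s)\wedge H-s)\,ds,\qquad\int_0^HA_\ell\,dt=\int_0^H(g_\ell(s)\wedge H-s)\,ds. \tag{7}$$

## Appendix B: Proof of Lemma 1

The first claim follows from $\Delta_\ell\ge A_\ell$.

*Proof of (4).* Fix an offline policy and $b>0$. We have $F_\ell(s)\ge g_\ell(s)+d$, where $d$ is the duration of the first transmission of $\ell$ started at or after $g_\ell(s)$. If there is no such transmission, let $d$ be an independent draw from $\mathcal D_\ell$. Given the arrival process, $d$ has law $\mathcal D_\ell$.

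The set $\{s\ge0:g_\ell(s)\le H-b\}$ has measure $H-b-A_\ell(H-b)$. So (7) gives

$$\mathbb E\int_0^H(\Delta_\ell-A_\ell)\,dt\ge\mathbb E[d\wedge b]\,\big(H-b-\mathbb EA_\ell(H-b)\big).$$

Since $A_\ell(H-b)^2/2\le\int_0^HA_\ell\,dt$ and $\mathcal A_H=O(H)$, we have $\mathbb EA_\ell(H-b)=O(\sqrt H)$. Sum with weights $\rho_\ell$, let $H\to\infty$, and then let $b\to\infty$.

*Proof of (5).* Choose an offline policy $\pi$ with $\Gamma_H(\pi)\le\mathrm{OPT}_H+1$. Define a *round* as follows.

1. Sample a private copy of the arrival process and run $\pi$ on it during $[0,H]$, issuing a grant for each of its transmissions.
2. Let the grant in progress at time $H$ finish.
3. Issue one grant to each source.

Write the length of the round as $H+Z$.

We first show that $\mathbb EZ^2=o(H)$. If $\gamma_\ell>0$, then $\mathbb ER_\ell(H)=O(H)$ by the elementary renewal theorem. For every $b$, the longest grant of step 1 has second moment at most

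$$b^2+\sum_{\ell:\gamma_\ell>0}\mathbb ER_\ell(H)\ \mathbb E_{d\sim\mathcal D_\ell}\big[d^2\mathbf 1\{d>b\}\big].$$

Since $m_\ell<\infty$ and $b$ is arbitrary, this second moment is $o(H)$. The length of step 3 has a bounded second moment, which proves the claim.

Repeat rounds independently. This regenerative process has a stationary version, whose time averages are ratios of expectations over one round [14, Ch. VI], [15, Ch. 1]. The end of a round is a stopping time. Hence, given its past, the stationary version continues the current round with fresh durations, so it is a schedule $S$.

Fix $\ell$, measure time from the start of a round, and put

$$V=\int_0^H(C_\ell(s)\wedge H-s)\,ds,\qquad Y=C_\ell(0)\wedge H,\qquad U=\big|\{s\in[0,H]:C_\ell(s)>H\}\big|.$$

A packet generated after $s$ can only be sent after $s$. So by (7), $V\le\int_0^H\Delta_\ell\,dt$ in the simulated run, and $\mathbb EV=O(H)$. Since $C_\ell$ is non-decreasing, $Y^2/2\le V$ and $U^2/2\le V$.

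Let $Y'$ and $Z'$ refer to the next round. For $s\le H$ we have $C_\ell(s)\le H+Z$. For $H<s\le H+Z$ we have $C_\ell(s)\le H+Z+Y'+Z'$. Therefore

$$\int_0^{H+Z}(C_\ell(s)-s)\,ds\le V+UZ+Z(Z+Y'+Z').$$

By the Cauchy–Schwarz inequality, the terms after $V$ have expectation $o(H)$. The mean round length is at least $H$, so

$$H\alpha_\ell\le\mathbb EV+o(H),\qquad Hr_\ell\le\mathbb ER_\ell(H)+1.$$

Summing over the sources gives $HG^\star\le HG(S)\le\Gamma_H(\pi)+o(H)$. ∎

## Appendix C: Proof of Lemma 2

Consider a completed grant to $\ell$ that started at or after $g_\ell(s)$. Either it delivered a packet generated after $s$, or the monitor already had one. Hence $F_\ell(s)\le C_\ell(g_\ell(s))$, and (7) gives

$$\int_0^H(\Delta_\ell-A_\ell)\,dt\le\int_{\{s\in[0,H]:\,g_\ell(s)<H\}}\big(C_\ell(g_\ell(s))-g_\ell(s)\big)\,ds.$$

The grants are independent of the arrival process. Given the arrivals, the integrand therefore has mean $\alpha_\ell$, so the expectation is at most $H\alpha_\ell$. Also $\mathbb ER_\ell(H)\le Hr_\ell$. Summing over $\ell$ proves the lemma. ∎

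## Appendix D: Proof of Lemma 3

*Stationarity.* Let the counters decrease continuously, at speed $1/u_0$, during the idling in step 3 of Algorithm 1. The state $X_t$ consists of the source holding a grant ($0$ if none), the remaining duration of that grant, and the counters. This is a Markov process; let $P_x$ be its transition operator. Let $Q$ be the law of the state produced by steps 1 and 2.

Start the process instead with a free channel and independent uniform counters. Call the total amount subtracted from each counter the *virtual time*, and let $t_n$ be the real time at which it reaches $n$. Before $t_n$:

- the total idle time is $u_0n$, and at each virtual time the counters are independent and uniform;
- source $j$ receives $r_jn$ grants in expectation, and at each of them the other counters are independent and uniform.

Thus, for every bounded measurable $\varphi$,

$$\mathbb E\int_0^{t_n}\varphi(X_t)\,dt=nQ(\varphi).$$

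Apply this to $P_x\varphi$. Since $t_n$ is a stopping time, $\mathbb E\int_0^{t_n}\varphi(X_{t+x})\,dt=nQ(P_x\varphi)$. The two integrals differ by at most $2x\|\varphi\|_\infty$. Letting $n\to\infty$ shows that $Q$ is invariant, so Algorithm 1 runs a stationary process. By the strong law, $t_n/n\to1$, so its grant rates are the $r_\ell$.

*The value of $\alpha_\ell$.* Under $Q$, the mean remaining duration of the current grant is $\frac12\sum_jr_jm_j$. After it ends, virtual time $y_\ell$ passes before the next grant to $\ell$.

Condition on $I$ and $y_\ell$. In that virtual time, a source $j\ne\ell$ receives $r_jy_\ell$ grants in expectation if $j\ne I$, and at most $r_jy_\ell$ grants if $j=I$. Including the idling, this takes expected real time at most $(1-u_\ell)y_\ell$. Since $\mathbb Ey_\ell=(1+u_\ell)/(2r_\ell)$,

$$\alpha_\ell\le\frac12\sum_jr_jm_j+\frac{1-u_\ell^2}{2r_\ell}+\gamma_\ell .$$

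Multiplying by $\rho_\ell$, adding $c_\ell r_\ell$ and summing proves the lemma. ∎

## Appendix E: Proof of Lemma 4

Fix a stationary schedule $S$ with parameters $r_\ell,\alpha_\ell$, and put $M=\sum_jr_jm_j$. At time $0$, let $I$ be the source holding a grant and let $D$ be the full duration of that grant; set $I=D=0$ if there is none. Let $T_\ell$ be the length of the interval that contains $0$ and lies between consecutive starts of grants to $\ell$.

**Lemma 5.** *The following hold.*

1. *$\mathbb P(I=j)=r_j\gamma_j$ and $\mathbb E[D\mathbf 1\{I=j\}]=r_jm_j$ for every source $j$.*
2. *$D\le T_\ell$, $\ \mathbb ET_\ell=2(\alpha_\ell-\gamma_\ell)$ and $\mathbb E[1/T_\ell]\le r_\ell$.*
3. *For every set $B$ of sources, with $\gamma(B)=\sum_{\ell\in B}\gamma_\ell$,*
$$\sum_{\ell\in B}\gamma_\ell(2\alpha_\ell-M)\ge\gamma(B)^2 .$$

*Proof.* Part 1 is Campbell's formula [15, Ch. 1]. The same formula shows that the remaining duration $W$ of the current grant has mean $M/2$.

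For part 2, no grant starts in the interior of another, so $D\le T_\ell$. By stationarity, the origin is uniformly placed in its interval. The mean time to the next start of a grant to $\ell$ is therefore $\mathbb ET_\ell/2$, and it also equals $\alpha_\ell-\gamma_\ell$. Further, $\mathbb E[1/T_\ell]$ is the rate of distinct start times of grants to $\ell$, which is at most $r_\ell$.

For part 3 we argue as in [12]. Order the sources by their first grants after time $0$, and let $d_j$ be the duration of the first grant to $j$. Then

$$C_\ell(0)\ge W+\sum_{j\in B}d_j\mathbf 1\{j\preceq\ell\}.$$

The event $\{j\preceq\ell\}$ is decided before $d_j$ is drawn, so $\alpha_\ell-M/2\ge\sum_{j\in B}\gamma_j\mathbb P(j\preceq\ell)$. Multiply by $2\gamma_\ell$, sum over $\ell\in B$, and use $\mathbb P(j\preceq\ell)+\mathbb P(\ell\preceq j)\ge1$. ∎

By part 1, $r$ is feasible in (2). By parts 1 and 2 and Jensen's inequality,

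$$2(\alpha_\ell-\gamma_\ell)\ge\max\{1/r_\ell,\ M\}. \tag{8}$$

Under (3), $M\le2\bar\gamma\sum_jr_j\gamma_j\le2\bar\gamma$. Then (8) gives

$$\Psi(r)\le\sum_\ell\big(\rho_\ell(\alpha_\ell-\gamma_\ell)+c_\ell r_\ell\big)+\rho\bar\gamma=G(S).$$

This proves the second claim, and it also covers the case $M=0$.

For the first claim, choose the unit of time so that $M=1$. Put $t_\ell=2\alpha_\ell$, so that $t_\ell\ge\max\{1,1/r_\ell\}$ by (8). Define

$$r_\ell'=0.6\,r_\ell+0.8/t_\ell^2,\qquad M'=\sum_jr_j'm_j .$$

Then $r'_\ell\le1.4\,r_\ell$. We show that $r'$ is feasible and that

$$1/r_\ell'+M'\le1.75\,t_\ell\quad\text{for every }\ell. \tag{9}$$

Since $\Psi(r')=\sum_\ell\big(\frac{\rho_\ell}2(1/r'_\ell+M')+c_\ell r'_\ell\big)$, these facts give $\Psi^\star\le\frac74G(S)$, as required.

*Step 1: feasibility.* For $y>0$, apply part 3 of Lemma 5 to $B=\{\ell:t_\ell<1+y\}$:

$$\sum_\ell\gamma_\ell(1+y-t_\ell)^+\le y\gamma(B)-\gamma(B)^2\le y^2/4 .$$

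For $t\ge1$ and integers $n\ge1$,

$$t^{-n-1}=(n+1)(n+2)\int_0^\infty\frac{(1+y-t)^+}{(1+y)^{n+3}}\,dy.$$

Hence

$$\sum_\ell\frac{\gamma_\ell}{t_\ell^{\,n+1}}\le\frac{(n+1)(n+2)}4\int_0^\infty\frac{y^2\,dy}{(1+y)^{n+3}}=\frac1{2n}. \tag{10}$$

Taking $n=1$ gives $\sum_\ell\gamma_\ell r_\ell'\le0.6+0.4=1$.

*Step 2: a bound on $M'$.* Let $\zeta=1/(r_It_I^2)$ if $I\ge1$, and $\zeta=0$ otherwise. When $I\ge1$ we have $\zeta\le1/t_I\le1$. Part 1 of Lemma 5 and (10) give

$$M'=0.6+0.8\,\mathbb E[\zeta D],\qquad\mathbb E\zeta^n\le\sum_j\gamma_jt_j^{-n-1}\le\frac1{2n}.$$

Write $1-\sqrt{1-x}=\sum_{n\ge1}b_nx^n$, where every $b_n\ge0$. Then

$$1-\mathbb E\sqrt{1-\zeta}\le\sum_{n\ge1}\frac{b_n}{2n}=\frac12\int_0^1\frac{1-\sqrt{1-x}}x\,dx=1-\ln2 .$$

By the Cauchy–Schwarz inequality and part 2 of Lemma 5, for every $\ell$,

$$0.48<(\ln2)^2\le\mathbb E[(1-\zeta)T_\ell]\ \mathbb E[1/T_\ell]\le r_\ell\big(t_\ell-\mathbb E[\zeta D]\big).$$

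Also $\mathbb E[\zeta D]\le\mathbb ED=1$. Therefore

$$M'\le\min\{1.4,\ \ 0.6+0.8\,t_\ell-0.384/r_\ell\}. \tag{11}$$

*Step 3: proof of (9).* Fix $\ell$ and write $t=t_\ell$.

Suppose that $1\le t\le1.8$. For $a,b>0$, the Cauchy–Schwarz inequality gives $1/(a+b)\le0.48^2/a+0.52^2/b$. Hence $1/r'_\ell\le0.384/r_\ell+0.338\,t^2$, and by (11),

$$1/r_\ell'+M'\le0.338\,t^2+0.8\,t+0.6 .$$

The right side is convex. It equals $1.738<1.75$ at $t=1$, and $3.13512<3.15$ at $t=1.8$. So it is at most $1.75\,t$ on this interval.

Suppose that $t\ge1.8$. Since $r_\ell\ge1/t$, (11) gives

$$1/r_\ell'+M'\le\frac{t^2}{0.6\,t+0.8}+1.4 .$$

This is at most $1.75\,t$ exactly when $0.05\,t^2+0.56\,t-1.12\ge0$. That polynomial equals $0.05$ at $t=1.8$ and increases afterwards. ∎

## Appendix F: Proof of Theorem 3

Both constructions use nearly periodic sources.

**Lemma 6.** *Consider $n$ independent sources with inter-generation times uniform on $[P,P+1]$. Let*

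$$\Xi(t)=\sup_{x\ge0}\big(\#\{\text{packets generated in }[t-x,t]\}-nx/P\big).$$

*Then $\limsup_{t\to\infty}\mathbb E\,\Xi(t)\le2\sqrt n$, and $\mathbb EA_\ell(t)$ converges to a limit in $(P/2,(P+1)/2]$. If each source delivers all its packets in order, and $q(t)$ packets in total are undelivered at time $t$, then*

$$\sum_\ell\Delta_\ell(t)\le\sum_\ell A_\ell(t)+(P+1)\,q(t). \tag{12}$$

*Proof.* Let $X$ be an inter-generation time. By the renewal theorem, the distribution function of $A_\ell(t)$ converges uniformly to the equilibrium one. That function is at most $x/P$ at $x$, and has mean $\mathbb EX^2/(2\mathbb EX)\in(P/2,(P+1)/2]$.

A half-open window of length $P$ contains at most $n$ generation times, so the supremum may be restricted to $x<P$. For such $x$, the count is at most $\#\{\ell:A_\ell(t)\le x\}$.

The Dvoretzky–Kiefer–Wolfowitz inequality [16] states that the empirical distribution function of $n$ i.i.d. variables deviates from the true one by more than $z$ with probability at most $2e^{-2nz^2}$. The expected maximum deviation is thus at most $\sqrt{\pi/(2n)}$, which gives the bound on $\Xi$.

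Finally, (12) holds because every inter-generation time is at most $P+1$. ∎

### Part (a)

Take $N$ sources as in Lemma 6, with $P=N$, unit transmission times, unit weights and zero costs.

Under first-come first-served transmission of all packets, the workload is $\Xi(t)$, so $q(t)\le\Xi(t)+1$. By Lemma 6,

$$\limsup_H\ \mathrm{OPT}_H/H\le N(N+1)/2+(N+1)(2\sqrt N+1). \tag{13}$$

Now fix an arrival-oblivious policy. Let $s_\ell$ be the start of the last grant to $\ell$ completed by time $t$, or $0$ if there is none. Then $\Delta_\ell(t)\ge t-s_\ell+A_\ell(s_\ell)$, and $s_\ell$ is independent of the arrivals.

Choose $s^*$ such that $\mathbb EA_\ell(s)\ge N/2$ for all $s\ge s^*$. For $t\ge s^*+2N$, considering the cases $s_\ell<s^*$ and $s_\ell\ge s^*$ gives

$$\mathbb E\Delta_\ell(t)\ge\mathbb E[(t-s_\ell)\wedge N]+N/2 .$$

Grants have unit length, so the $k$th smallest of the numbers $t-s_\ell$ is at least $k$. Hence $\sum_\ell\mathbb E\Delta_\ell(t)\ge N^2$. The ratio of $N^2$ to the right side of (13) tends to 2 as $N\to\infty$.

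### Part (b)

*The system.* Fix $\epsilon\in(0,1)$ and large integers $k$ and $n$. Put

$$L_i=k^2(1+\epsilon)^i\quad(0\le i\le k),\qquad K=L_k,\qquad b=3+\ln K .$$

Source 0 has weight 1, cost 1 and zero transmission time. Its inter-generation time $X\in[1,K]$ satisfies $\mathbb P(X>x)=x^{-2}$ for $1\le x<K$. Its mean is $\mu=2-1/K$, and the long-run average of $A_0$ is

$$\bar a=\frac{\mathbb EX^2}{2\mu}=\frac{1+2\ln K}{2\mu}.$$

Gaps of source 0 with length in $[L_i,L_{i+1})$ occur at rate $\nu_i=(L_i^{-2}-L_{i+1}^{-2})/\mu$.

For $0\le i<k$, put

$$p_i=L_i^2/2-bL_i,\qquad P_i=(1+\epsilon)n/\nu_i .$$

Since $b=O(k)$ and $L_i\ge k^2$, we have $p_i>0$ for large $k$. Class $i$ consists of $n$ sources with inter-generation times uniform on $[P_i,P_i+1]$, transmission time $L_i$, zero cost and weight $p_i/P_i^2$. All sources are independent.

The quantity

$$\Phi=\sum_{i<k}\frac{np_i}{P_i}=\frac1{1+\epsilon}\sum_{i<k}\nu_ip_i$$

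does not depend on $n$. Using $\nu_iL_i^2=(1-(1+\epsilon)^{-2})/\mu$, we get

$$\lim_{k\to\infty}\frac\Phi{\bar a}=\frac{1-(1+\epsilon)^{-2}}{2(1+\epsilon)\ln(1+\epsilon)}, \tag{14}$$

which tends to 1 as $\epsilon\to0$.

*An offline policy.* Deliver every packet of source 0 when it is generated. If the gap that then begins has length in $[L_i,L_{i+1})$, call this instant an *opportunity* for class $i$, and send the oldest waiting packet of that class, if any. This transmission ends within the gap. So $\Delta_0=A_0$, and source 0 costs at most $\bar a+1$ per unit time.

Let $O(x)$ count the class-$i$ opportunities in $[t-x,t]$, and put $\nu'=n/P_i=\nu_i/(1+\epsilon)$. The number of waiting class-$i$ packets is the largest excess of arrivals over opportunities in a window ending at $t$. At most one more packet is in transmission. Therefore

$$q(t)\le1+\Xi(t)+\sup_{0\le x\le t}(\nu'x-O(x))^+\le1+\Xi(t)+\nu'+\sum_{j=1}^{\lfloor t\rfloor}(\nu'j-O(j))^+ .$$

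Source 0 generates a packet within time $K$ of the start of any window, and its later gaps are i.i.d. and bounded. Since $\nu'<\nu_i$, Hoeffding's inequality shows that $\mathbb P(O(j)<\nu'j)$ decays exponentially in $j$, uniformly in $t$ and $n$. Thus $\limsup_t\mathbb Eq(t)=O(\sqrt n)$ for fixed $k$ and $\epsilon$.

By Lemma 6, the cost of class $i$ per unit time is at most

$$\frac{p_i}{P_i^2}(P_i+1)\Big(\frac n2+O(\sqrt n)\Big).$$

Hence, as $n\to\infty$,

$$\limsup_H\ \mathrm{OPT}_H/H\le\bar a+1+\Phi/2+o(1). \tag{15}$$

*Causal policies.* Let $\tau$ be the start time of a class-$i$ transmission, let $\mathcal F_\tau$ be the history at that time, and put $a=A_0(\tau)$. We claim that

$$\mathbb E[A_0(\tau+y)\mid\mathcal F_\tau]\le a+b\quad\text{for all }y\ge0. \tag{16}$$

The policy is causal, so $\tau$ is a stopping time and the strong Markov property of $A_0$ applies. The event that source 0 generates nothing in $(\tau,\tau+y]$ contributes

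$$(a+y)\,\frac{\mathbb P(X>a+y)}{\mathbb P(X>a)}\le\max\{a,1\}.$$

The complementary event contributes the expected sum of $h(\tau+y-g)$ over the generation times $g\in(\tau,\tau+y]$, where $h(x)=x\,\mathbb P(X>x)$. These times are at least 1 apart, and $h(x)\le\min\{1,1/x\}\mathbf 1\{x<K\}$. The sum is therefore at most $1+\sum_{1\le j<K}1/j\le2+\ln K$. This proves (16).

During the transmission, $\Delta_0(\tau+y)\ge a+y$. So by (16),

$$\mathbb E\Big[\int_\tau^{\tau+L_i}(\Delta_0-A_0)\,dt\ \Big|\ \mathcal F_\tau\Big]\ge L_i^2/2-bL_i=p_i .$$

Whether the transmission ends by $H$ is known at time $\tau$, and $\Delta_0\ge A_0$ at all times. The expected cost of source 0 is therefore at least $\mathbb E\int_0^HA_0\,dt$ plus an expected charge of $p_i$ for every class-$i$ transmission completed by $H$. We assign each charge to the transmitting source.

Consider one class-$i$ source on a sample path. It generates $z\ge H/(P_i+1)-1$ packets by time $H$. The $R$ packets delivered by time $H$ cut the index range from $0$ to $z$ into stretches of integer lengths $j_1,\dots,j_{R+1}$, whose sum is $z$. A stretch of length $j$ contributes at least $(jP_i)^2/2$ to the integral of the age. The weighted age plus the charges is thus at least

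$$p_i\sum_{v=1}^{R+1}\Big(\frac{j_v^2}2+1\Big)-p_i\ \ge\ \frac32\,p_iz-p_i ,$$

because $(j-1)(j-2)\ge0$ for every integer $j$. Summing over all sources, every causal policy satisfies

$$\liminf_H\frac{\Gamma_H}H\ge\bar a+\frac32\sum_{i<k}\frac{np_i}{P_i+1}. \tag{17}$$

As $n\to\infty$, the ratio of the right sides of (17) and (15) tends to

$$\frac{\bar a+3\Phi/2}{\bar a+1+\Phi/2}.$$

Let $k\to\infty$, so that $\bar a\to\infty$, and then let $\epsilon\to0$. By (14), this ratio tends to $5/3$. ∎

## Appendix G: Proof of Theorem 4

Let $\tilde G^\star$ be the infimum of $G$ over stationary preemptive schedules. The identity (7) and the proof of Lemma 2 do not use non-preemption, and $\widetilde{\mathrm{OPT}}_H\ge\mathcal A_H$ still holds.

To extend (5), change the end of the round in Appendix B. At time $H$, abandon all unfinished grants. Choose $b>0$ with $\mathcal D_\ell([0,b])>0$ for every $\ell$. Serve the sources in turn until each completes one grant, restarting any grant that has not finished after time $b$. The length $Z$ of this phase has a bounded second moment, and its expected cost is bounded. Repeating the phase, with a unit of idle time in between, shows that $\tilde G^\star<\infty$.

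The function $C_\ell$ is still non-decreasing, and a packet generated after $s$ is still carried by a transmission started after $s$. The rest of the proof of (5) is therefore unchanged, and $\widetilde{\mathrm{OPT}}_H\ge H\tilde G^\star-o(H)$ whenever $\widetilde{\mathrm{OPT}}_H=O(H)$.

Choose $S$ with $G(S)\le\tilde G^\star+\epsilon/2$. Splitting the horizons as in the proof of Theorem 1 gives

$$\Gamma_H(\pi_S)\le\mathcal A_H+HG(S)\le2\,\widetilde{\mathrm{OPT}}_H+\epsilon H\quad\text{for all large }H.$$

For renewal arrivals, the renewal reward theorem and Fatou's lemma give $\liminf_H\mathcal A_H/H\ge\frac12\sum_\ell\rho_\ell\mu_\ell$. Applying the first claim with $\frac\epsilon2\sum_\ell\rho_\ell\mu_\ell$ in place of $\epsilon$ gives the ratio $2+\epsilon$. ∎
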